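# THE WORST-CASE COST OF STAYING ON A WINNER

Claude

*Autonomous unpublished manuscript*

## Introduction

We study how many successes are forfeited by a player who always stays on a winner. At each of N trials he plays one of k machines and observes a success or a failure. The probabilities of success are unknown and have a known, arbitrary, joint a priori distribution F. A *staying strategy* never changes machines directly after a success; after a failure it may use the whole record in any way. The *cost of staying* is the largest expected number of successes attainable, less the largest attainable by a staying strategy.

The principle appears in a rule of Robbins [1]. Karlin and Johnson [2] (see also [3]) showed that it can fail for two dependent machines. Their example has two trials and a cost of .01. They conjectured that the cost is zero for two independent machines, and Berry [4] proved this. Kolonko and Benzing [5] and Samaranayake [6] extended his theorem to certain classes of dependent distributions. These results give conditions under which the cost vanishes. We know of no earlier determination of how large it can be.

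Since the restriction applies after every success, one might expect the cost to grow without bound with N. We prove instead that

$$
\sup_{N,\,F}\ (\text{cost of staying})=\begin{cases}1/2, & k=2,\\ k-1, & k\ge 3.\end{cases}
$$

Thus Berry's theorem holds for every joint distribution of two machines up to half a success, and no smaller allowance will do. Our lower bounds use dependent distributions, and we make no claim of sharpness for independent machines.

In §1 a simulation argument gives the bound k − 1. In §2 we improve it to 1/2 for two machines, also under nonincreasing discounting, and construct two-point distributions whose undiscounted cost tends to 1/2. §3 shows that no improvement is possible for k ≥ 3, where any fixed fraction of k − 1 short of the whole can be lost with N proportional to k. §4 removes the a priori distribution from the two-machine result by means of a game.

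## §1. The Formulation and a General Bound

Let $p$ be the vector of probabilities of success. Given $p$, each machine carries a tape of independent outcomes, and a play reads the next entry of its tape. A pure strategy chooses each machine from the record so far. A randomized strategy is a mixture of pure ones, and a randomized staying strategy is a mixture of pure staying strategies.

Let $V_S(p)$ be the expected number of successes under $S$, and put

$$
Y_N(F)=\max_S\int V_S\,dF,\qquad W_N(F)=\max_{S\text{ staying}}\int V_S\,dF,\qquad C_N(F)=Y_N(F)-W_N(F).
$$

Each maximum is taken over finitely many integrals of polynomials, so $C_N$ is weakly continuous in $F$. The discrete distributions constructed below may therefore be replaced by smooth positive densities, with an arbitrarily small change in the cost.

The *regret* $R_S(p)=N\max_jp_j-V_S(p)$ is the expected sum, over the trials, of the amount by which the machine played falls short of the best. Thus $C_N(F)$ is also the least mean regret of a staying strategy less the least mean regret of any strategy. When $k=2$ we call the machines I and II and write $p=(\rho,\sigma)$.

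**Example 1.** For $k=N=2$ the largest cost is $1/36$.

Changing machines regardless of the outcome is no better than playing one of them twice. By symmetry, the only other non-staying strategy to be considered begins with I and changes only after a success. It exceeds "I twice" by $\rho(\sigma-\rho)$. It exceeds "begin with II and change only after a failure" by $x-x^2$, where $x=\rho-\sigma$. The average of these excesses with weights $2/3$ and $1/3$ is

$$
\tfrac13x(1-x-2\rho)\le\tfrac13|x|(1-3|x|)\le\tfrac1{36},
$$

since $x\le\rho\le1+x$. For equality, place mass $2/3$ at $(1/6,0)$ and mass $1/3$ at $(5/6,1)$. The strategy in question yields $29/36$, while the four staying strategies yield $28/36$, $28/36$, $25/36$ and $24/36$. This distribution belongs to the family used in [2].

The following bound stores unused observations in queues, a device also employed for delayed feedback [7].

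**Lemma 1.** *For every strategy $S$ there is a staying strategy $S'$ which, on the same tapes, has at most $k-1$ more failures. In particular $C_N(F)\le k-1$.*

**Proof:** We may take $S$ pure. Let $S'$ simulate $S$ as follows. If $S$ requests an entry that has already been observed, hand it over. Otherwise play the requested machine through its next failure, store the outcomes, and resume the simulation. Stop after $N$ actual plays; this point is reached because $S$ requests $N$ distinct entries. Then $S'$ is a staying strategy.

Let $n_j$ and $n_j'$ be the numbers of plays of machine $j$ in $N$ trials of $S$ and of $S'$. Every run of $S'$ begins at an entry requested by $S$. Hence the entries $n_j+1,\dots,n_j'$ lie in a single run and include at most one failure. Since $\sum n_j=\sum n'_j$, at least one machine has no such entries. ∎

## §2. The Case of Two Machines

Through Theorem 1 we allow discounting. A success is worth $w_n$ when $n$ trials remain, counting the present one, where

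$$
0=w_0\le w_1\le\cdots\le w_N\le1 .
$$

The quantities $Y_N,W_N,C_N$ then refer to total worth. The problem of §1 has $w_1=\cdots=w_N=1$.

It is convenient to leave a posteriori distributions unnormalized. For a finite positive measure $\mu$ on the unit square, write $\mu[\varphi]=\int\varphi\,d\mu$, and for $\varphi\ge0$ let $\varphi\mu$ be the measure $\varphi\,d\mu$. Let $A_n(\mu)$ and $B_n(\mu)$ be the best yields in the last $n$ trials of staying strategies that begin with I and with II respectively. Then $A_0=B_0=0$, $W_n=\max(A_n,B_n)$, and

$$
\begin{aligned}
A_n(\mu)&=w_n\mu[\rho]+A_{n-1}(\rho\mu)+W_{n-1}((1-\rho)\mu),\\
B_n(\mu)&=w_n\mu[\sigma]+B_{n-1}(\sigma\mu)+W_{n-1}((1-\sigma)\mu).
\end{aligned}\tag{1}
$$

Put $h_n(x)=\sum_{j=0}^{n-1}w_{n-j}x^j$, with $h_0=0$. Iterating (1) gives

$$
\begin{aligned}
A_n(\mu)&=\mu[\rho h_n(\rho)]+\sum_{i=0}^{n-1}W_{n-1-i}(\rho^i(1-\rho)\mu),\\
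B_n(\mu)&=\mu[\sigma h_n(\sigma)]+\sum_{j=0}^{n-1}W_{n-1-j}(\sigma^j(1-\sigma)\mu).
\end{aligned}\tag{2}
$$

Let $\Gamma_n=A_n-B_n$ and $\Gamma_n^\pm=\max(\pm\Gamma_n,0)$, so that

$$
W_n=B_n+\Gamma_n^+=A_n+\Gamma_n^- .\tag{3}
$$

The next two lemmas adapt to staying strategies the recursion and monotonicity found for unrestricted optimal strategies by Fabius and van Zwet [8]; compare also [4]. Those arguments interchange two single plays. Here we interchange two whole runs.

**Lemma 2.** *Let $g_n=\sum_{t=1}^n(w_{n+1-t}-w_{n-t})(\rho^t-\sigma^t)$. Then*

$$
\Gamma_n(\mu)=\mu[g_n]+\sum_{i=0}^{n-1}\Gamma^+_{n-1-i}(\rho^i(1-\rho)\mu)-\sum_{j=0}^{n-1}\Gamma^-_{n-1-j}(\sigma^j(1-\sigma)\mu).\tag{4}
$$

**Proof:** In the first line of (2) substitute $W=B+\Gamma^+$, and expand each $B$ by the second line. This gives

$$
\begin{aligned}
A_n(\mu)={}&\sum_{t=1}^nw_{n+1-t}\,\mu\Big[\rho^t+(1-\rho)\sigma\sum_{i+j=t-2}\rho^i\sigma^j\Big]\\
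&+\sum_{i+j\le n-2}W_{n-2-i-j}\big(\rho^i(1-\rho)\sigma^j(1-\sigma)\mu\big)+\sum_{i=0}^{n-1}\Gamma^+_{n-1-i}(\rho^i(1-\rho)\mu),
\end{aligned}
$$

where $i,j\ge0$. The same formula holds for $B_n$, with $\rho$ and $\sigma$ exchanged and $\Gamma^-$ in place of $\Gamma^+$. On subtraction the terms in $W$ cancel. The difference of the expressions in square brackets is

$$
\rho^t-\sigma^t+(\sigma-\rho)\sum_{i+j=t-2}\rho^i\sigma^j=(\rho^t-\sigma^t)-(\rho^{t-1}-\sigma^{t-1}).
$$

Summation by parts gives $g_n$. ∎

Without discounting, $g_n=\rho^n-\sigma^n$. For dependent machines a success on I need not make I more attractive. It is, however, always at least as favorable to I as a success on II.

**Lemma 3.** *For all $n$ and $\mu$, $\ \Gamma_n(\rho\mu)\ge\Gamma_n(\sigma\mu)$.*

**Proof:** We use induction on $n$, starting from $\Gamma_0=0$. Apply (4) to $\rho\mu$ and to $\sigma\mu$. The first terms differ by $\mu[(\rho-\sigma)g_n]$. This is nonnegative because $(\rho-\sigma)(\rho^t-\sigma^t)\ge0$ and the coefficients $w_{n+1-t}-w_{n-t}$ are nonnegative. The remaining terms are in the required order by the induction hypothesis, since $\Gamma^+$ and $-\Gamma^-$ are nondecreasing functions of $\Gamma$. ∎

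The main step is to show that $B_n$ nearly satisfies the optimality inequality of the *unrestricted* problem. Put

$$
d_n=h_n(\sigma)-h_{n-1}(\sigma)=w_n-(1-\sigma)h_{n-1}(\sigma).\tag{5}
$$

The second equality follows from $h_n(\sigma)=w_n+\sigma h_{n-1}(\sigma)$. The ordering of the weights gives $d_n\ge0$, and $d_1+\cdots+d_N=h_N(\sigma)$. Without discounting, $d_n=\sigma^{n-1}$.

**Lemma 4.** *Let $\pi$ be either $\rho$ or $\sigma$. For $n\ge1$ and every $\mu$,*

$$
B_n(\mu)\ge\mu[w_n\pi-d_n(\pi-\sigma)]+B_{n-1}(\pi\mu)+B_{n-1}((1-\pi)\mu).\tag{6}
$$

**Proof:** For $\pi=\sigma$ this follows from (1) and $W\ge B$.

Let $\pi=\rho$, and put $\nu_j=\sigma^j(1-\sigma)\mu$. For $0\le j\le n-2$ and $r=n-1-j$, relations (1) and (3) give

$$
W_r(\nu_j)=w_r\nu_j[\rho]+W_{r-1}(\rho\nu_j)+W_{r-1}((1-\rho)\nu_j)+\big\{\Gamma_r^-(\nu_j)-\Gamma^-_{r-1}(\rho\nu_j)\big\}.\tag{7}
$$

Since $\sigma\nu_j=\nu_{j+1}$, Lemma 3 gives $\Gamma^-_{r-1}(\rho\nu_j)\le\Gamma^-_{r-1}(\nu_{j+1})$. The terms in braces therefore add up to at least

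$$
\sum_{j=0}^{n-2}\big\{\Gamma^-_{n-1-j}(\nu_j)-\Gamma^-_{n-2-j}(\nu_{j+1})\big\}=\Gamma^-_{n-1}(\nu_0)\ge0 .
$$

Now sum (7) over $j$. By (2), the left sides add up to $B_n(\mu)-\mu[\sigma h_n(\sigma)]$. The first terms on the right add up to $\mu[\rho(1-\sigma)h_{n-1}(\sigma)]$. The second and third add up to

$$
B_{n-1}(\rho\mu)+B_{n-1}((1-\rho)\mu)-\mu[\sigma h_{n-1}(\sigma)].
$$

In view of (5) we obtain

$$
B_n(\mu)-B_{n-1}(\rho\mu)-B_{n-1}((1-\rho)\mu)\ge\mu[\sigma d_n+\rho(w_n-d_n)],
$$

which is (6). ∎

Define

$$
u=(\rho-\sigma)^+h_N(\sigma),\qquad v=(\sigma-\rho)^+h_N(\rho).
$$

Since $(1-x)h_N(x)\le1-x^N$, both functions are at most 1.

**Theorem 1.** *For two machines, every $N$, every joint distribution $F$, and all weights as above,*

$$
Y_N(F)-B_N(F)\le\int u\,dF,\qquad Y_N(F)-A_N(F)\le\int v\,dF.\tag{8}
$$

*Consequently*

$$
C_N(F)\le\min\{F(\rho>\sigma),\,F(\sigma>\rho)\}\le\tfrac12 .\tag{9}
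$$

**Proof:** Take any pure strategy for the last $n$ trials, and let $\pi_r$ be the probability of success of the machine it uses when $r$ trials remain. We claim that

$$
B_n(\mu)\ge\int E_{\rho,\sigma}\sum_{r=1}^n\big[w_r\pi_r-d_r(\pi_r-\sigma)\big]\,d\mu .
$$

This is trivial for $n=0$. For $n\ge1$, apply (6) with $\pi=\pi_n$. Then apply the induction hypothesis to the continuations of the strategy after a success and after a failure, with the measures $\pi_n\mu$ and $(1-\pi_n)\mu$.

Now take $n=N$, $\mu=F$, and an optimal strategy. The terms $w_r\pi_r$ contribute $Y_N(F)$, while

$$
\sum_r d_r(\pi_r-\sigma)\le(\rho-\sigma)^+\sum_rd_r=u .
$$

This proves the first inequality of (8), and the second is symmetric. ∎

By truncation, (9) also holds for infinitely many trials with summable nonincreasing discounts bounded by 1, in particular for geometric discounting.

From here on there is no discounting. We show that (9) is sharp for every value of $F(\rho>\sigma)$.

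**Theorem 2.** *For all large $N$ and every $\lambda\in[0,1]$ there is a distribution $F$ on at most two points with $F(\rho>\sigma)=\lambda$, $F(\sigma>\rho)=1-\lambda$, and*

$$
C_N(F)\ge\min(\lambda,1-\lambda)-O\big(N^{-1/2}\log^{3/2}N\big),
$$

*uniformly in $\lambda$. Hence $\sup_{N,F}C_N(F)=1/2$ for two machines.*

**Proof:** Put

$$
t=\big\lceil (N/\log N)^{1/2}\big\rceil,\qquad a=\frac{\log N}{t},\qquad b=\frac{\log N}{N},
$$

and let $\eta$ be the largest of $a$, $1/N$ and $tb(1+\log N)$. Then $\eta=O(N^{-1/2}\log^{3/2}N)$. Take $N$ so large that $\eta<1$ and $t<N$. Place mass $\lambda$ at $P=(1-a,\,0)$ and mass $1-\lambda$ at $Q=(1-b,\,1)$.

Let $T$ be the following strategy. Play I for $t$ trials. If any of them fails, keep I to the end. If all succeed, play II once; keep II to the end if it succeeds, and otherwise return to I for good.

At $P$ the inferior machine is played at most once, and with probability $(1-a)^t\le1/N$. At $Q$ the regret is the expected number of failures, which is at most $tb+tb\cdot Nb$. Thus

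$$
R_T(P)\le\eta,\qquad R_T(Q)\le\eta.\tag{10}
$$

Let $S$ be a pure staying strategy. If it begins with II, its first trial has regret $1-a$ at $P$. If it begins with I, then at $Q$ it suffers a failure with probability $1-(1-b)^N\ge1-1/N$. Thus

$$
R_S(P)\ge1-\eta\ \text{ if $S$ begins with II},\qquad R_S(Q)\ge1-\eta\ \text{ if $S$ begins with I}.\tag{11}
$$

It follows that $C_N(F)\ge\min(\lambda,1-\lambda)-2\eta$. ∎

## §3. The Case of Three or More Machines

Theorem 1 halves the bound of Lemma 1, and one might expect a similar gain for every $k$. There is none. With two or more inferior machines, a single success on one of them can disprove a remote but valuable hypothesis about another. An unrestricted player collects these successes almost free of charge. A staying player must pay for each with a failure.

**Theorem 3.** *Let $k\ge3$, $0<\epsilon\le1/4$ and $N\ge4(k-1)\epsilon^{-5}$. There is a distribution $F$ on $k$ points for which*

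$$
C_N(F)\ge(1-10\epsilon)(k-1).
$$

*Hence $\sup_{N,F}C_N(F)=k-1$ for every $k\ge3$.*

**Proof:** Put $m=k-1$ and number the machines $0,1,\dots,m$. The indices $1,\dots,m$ are read cyclically, so that $i+1\ne i$ because $m\ge2$. We define points $P_0,\dots,P_m$ by their probabilities of *failure*.

* At $P_0$, machine 0 fails with probability $\epsilon^2$, and every other machine with probability $\epsilon$.
* At $P_i$, for $1\le i\le m$, machine $i$ fails with probability $\epsilon^3$, machine $i+1$ always fails, and the others are as at $P_0$.

Machine $i$ is the best at $P_i$ for every $i$, including $i=0$. Let $\Pr_i$ and $E_i$ refer to $P_i$, and put

$$
M=\lfloor N/3\rfloor,\qquad z=M\epsilon^5,\qquad \delta=\frac{\epsilon}{z}=\frac1{M\epsilon^4}.
$$

Then $M\ge N/4$, so that $z\ge m\ge2$ and $m\delta\le\epsilon$. Let $F$ give mass $\delta$ to each of $P_1,\dots,P_m$, and the remaining mass, at least $1-\epsilon$, to $P_0$.

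**(A) Some strategy has mean regret at most $7m\epsilon$.**

Let $L=\lceil z\rceil+6$. Test machines $1,\dots,m$ in turn, leaving each at its first success. If machine $j$ fails on its first $L$ plays, stop testing and use machine $j-1$ (cyclically) to the end. If every machine produces a success, use machine 0 to the end. There are three sources of regret.

Testing a machine whose probability of failure is at most $\epsilon$ has expected regret at most $\epsilon/(1-\epsilon)$. All such tests together contribute at most $\frac43m\epsilon$.

A machine that always fails is present with a priori probability $m\delta$, and is tested at most $L$ times. This contributes at most

$$
m\delta L\le m\epsilon\,(z+7)/z\le\tfrac92m\epsilon .
$$

The final choice is wrong only if a machine whose probability of failure is at most $\epsilon$ begins with $L$ failures. This contributes at most

$$
mN\epsilon^L\le m\epsilon\cdot4z\epsilon^z\le m\epsilon\cdot 4z\,4^{-z}\le m\epsilon .
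$$

The sum is less than $7m\epsilon$.

**(B) Every staying strategy has mean regret at least $(1-\epsilon)^3m$.**

Let $S$ be a pure staying strategy, and let $f_j$ be its number of failures on machine $j$. At $P_0$ a play of a machine $j\ge1$ has regret $\epsilon(1-\epsilon)$ and fails with probability $\epsilon$. Hence

$$
R_S(P_0)=(1-\epsilon)\,E_0(f_1+\cdots+f_m).\tag{12}
$$

Sum the inequalities $f_j\ge1-\mathbf 1\{f_j=0\}+\mathbf 1\{f_j\ge2\}$, and shift the index of the middle term. This gives

$$
f_1+\cdots+f_m\ge m-\sum_{i=1}^m\mathbf 1\{f_{i+1}=0,\ f_i\le1\}.\tag{13}
$$

Let $Z_j$ be the event that the first $M$ entries of tape $j$ include at most one failure. For $j\ge1$, Chebyshev's inequality gives

$$
\Pr\nolimits_0(Z_j)\le\frac{M\epsilon}{(M\epsilon-1)^2}\le\frac4{M\epsilon}\le2\epsilon^4\le\frac\epsilon2 .
$$

Let $G_i$ be the event that, during the first $2M$ trials, machine $i+1$ is not played, while machine $i$ is played at most $M$ times and fails at most once. Write $\gamma_i=\Pr_0(G_i)$.

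Suppose $f_{i+1}=0$ and $f_i\le1$. If machine $i+1$ is played during the first $2M$ trials, then $S$ stays on it to the end, and $Z_{i+1}$ occurs because $N-2M\ge M$. If machine $i$ is played more than $M$ times, then $Z_i$ occurs. In the remaining case $G_i$ occurs. Therefore (12) and (13) give

$$
R_S(P_0)\ge(1-\epsilon)\Big[m(1-\epsilon)-\sum_{i=1}^m\gamma_i\Big].\tag{14}
$$

Consider a record of the first $2M$ trials belonging to $G_i$, with $s$ successes and $f\le1$ failures on machine $i$. Since machine $i+1$ is not played, the ratio of its probabilities at $P_i$ and at $P_0$ is

$$
\Big(\frac{\epsilon^3}{\epsilon}\Big)^{f}\Big(\frac{1-\epsilon^3}{1-\epsilon}\Big)^{s}\ge\epsilon^2 .
$$

Thus $\Pr_i(G_i)\ge\epsilon^2\gamma_i$. On $G_i$ at least $M$ trials go to machines other than $i$, and at $P_i$ each of these has regret at least $\epsilon^2(1-\epsilon)$. Hence

$$
\delta R_S(P_i)\ge\delta M\epsilon^4(1-\epsilon)\gamma_i=(1-\epsilon)\gamma_i .\tag{15}
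$$

Regrets are nonnegative, so (14) and (15) yield

$$
\int R_S\,dF\ge(1-\epsilon)^2\Big[m(1-\epsilon)-\sum\gamma_i\Big]+(1-\epsilon)\sum\gamma_i\ge(1-\epsilon)^3m .
$$

Combining (A) and (B), we obtain $C_N(F)\ge(1-3\epsilon)m-7m\epsilon$. Lemma 1 supplies the matching upper bound. ∎

## §4. A Game Form of the Result

The staying strategy supplied by Theorem 1 depends on $F$. With randomization, a given strategy can be matched at all parameter values at once, and the possible guarantees can be found exactly. On the line $\rho=\sigma$ all strategies have the same yield, so only its two sides need be considered.

**Theorem 4.** *Let $k=2$ and $\alpha,\beta\ge0$. The following statement holds if and only if $\alpha+\beta\ge1$: for every $N$ and every strategy $S$ there is a randomized staying strategy $S'$ such that*

$$
V_S(\rho,\sigma)-V_{S'}(\rho,\sigma)\le\begin{cases}\alpha&\text{whenever }\rho>\sigma,\\ \beta&\text{whenever }\sigma>\rho.\end{cases}
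$$

**Proof:** Suppose $\alpha+\beta\ge1$, and choose $\theta\in[0,1]$ with $\theta\le\alpha$ and $1-\theta\le\beta$. Consider the game in which the statistician chooses a pure staying strategy $U$, nature chooses $(\rho,\sigma)$, and the statistician receives

$$
V_U-V_S+\theta u+(1-\theta)v .
$$

The statistician has finitely many choices and the payoff is continuous on the square, so the minimax theorem applies. By (8), against every mixed strategy $F$ of nature some $U$ has nonnegative expected payoff. Hence some mixture $S'$ has nonnegative payoff at every point. This is the assertion, since $u\le\mathbf 1\{\rho>\sigma\}$ and $v\le\mathbf 1\{\sigma>\rho\}$.

Conversely, take for $S$ the strategy $T$ in the proof of Theorem 2, and let $S'$ begin with II with probability $\theta$. By (10) and (11), evaluation at $P$ and at $Q$ gives

$$
\alpha\ge\theta(1-\eta)-\eta,\qquad\beta\ge(1-\theta)(1-\eta)-\eta .
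$$

Thus $\alpha+\beta\ge1-3\eta$, and $\eta\to0$ as $N\to\infty$. ∎

Taking $\alpha=\beta=1/2$, we see that for two machines and every $N$ the restriction to randomized staying strategies raises the minimax regret by at most $1/2$. This holds over any set of parameter values and over any family of a priori distributions.

For two machines and a fixed number of trials, the largest cost is $1/36$ at $N=2$, and for large $N$ it lies between $1/2-O(N^{-1/2}\log^{3/2}N)$ and $1/2$. We have not determined the exact rate of approach.
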